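# A deterministic equivalent for Nadaraya–Watson smoothing with noisy high-dimensional queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of kernel ridge regression can be predicted from one self-consistent equation for the kernel's eigenvalues. We prove that Nadaraya–Watson (NW) smoothing obeys an equation of the same form, with kernel values in place of eigenvalues. It determines the law of each prediction, the generalization error and the mean training error, for arbitrary bounded labels and any bandwidth of an exponential-type radial kernel. We assume that inputs have norm $O(\sqrt d)$, that balls of radius $r\sqrt d$ have mass at most $e^{-L}$ for a fixed $r$, and that the query contains Gaussian noise of variance $\sigma^2\le1$ per coordinate. If $\sigma L\gg\sqrt d$, the formula holds for all $n\le e^L$ outside a set of vanishing logarithmic density, and this threshold is sharp. Data with Gaussian concentration need only $\sigma^2L\to\infty$, which allows polynomial sample sizes.

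## I. Introduction

Let $\mathcal D=\{(z_\mu,y_\mu)\}_{\mu=1}^n$ be independent examples from a law $P$ on $\mathbb R^d\times[-1,1]$. Given a positive kernel $k$, the NW prediction at a query $x$ is

$$\hat f_{\mathcal D}(x)=\frac{\sum_\mu k(x,z_\mu)\,y_\mu}{\sum_\mu k(x,z_\mu)}.$$

We would like to compute its error from $P$, $k$ and $n$ when $d$ is large.

For ridgeless kernel regression, the corresponding formula is well known [1, 2] and has been proved under concentration assumptions on the features [3]. One solves $\sum_i\lambda_i/(\lambda_i+\kappa)=n$, where the $\lambda_i$ are the kernel's eigenvalues. The mean predictor applies the filter $\lambda_i/(\lambda_i+\kappa)$ to the target, and the sum of squares of this filter controls the variance.

Zavatone-Veth and Pehlevan [4] asked for a comparable theory of direct smoothing, and proposed viewing NW as a random energy model (REM) [5]. For uniform spherical data, a single-index target and $n=e^{\alpha d}$, they derived the pointwise prediction by a large deviations argument. They left open the mean-squared error and the extension to other data, targets and kernels.

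Several works study the weights without labels. Biroli and Mézard [6] find a glass transition for kernel density estimation when the data have a self-averaging rate function. Ben Arous, Gayrard and Kuptsov [7] conjectured that random subsampling produces REM statistics. Concetti and Franchini [8] proved this for exponentially large samples from a linear spin Hamiltonian. Bruno et al. [9] obtain limits of attention weights and outputs in fixed dimension. For regression with a general target, one must also determine how the weights are correlated with the labels.

Here we obtain a formula that needs no model for the target and no rate function for the data. For each query, define $\kappa_x>0$ and $\gamma_x\in[0,1]$ by

$$n\int\frac{k(x,z)}{k(x,z)+\kappa_x}\,dP=1,\qquad \gamma_x=n\int\Big(\frac{k(x,z)}{k(x,z)+\kappa_x}\Big)^2dP. \tag{1}$$

Let $\nu_x$ be the law of the label under the probability measure $d\pi_x=nk(k+\kappa_x)^{-1}dP$, and let $\bar\nu_x$ be its mean. We show that the squared error at a test pair $(x,y)$, averaged over $\mathcal D$, is asymptotically

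$$R(x,y)=(y-\bar\nu_x)^2+\gamma_x\operatorname{Var}(\nu_x). \tag{2}$$

This holds for most sample sizes on a logarithmic scale, for the radial kernels of Section II. It requires that the data do not cluster in small balls and that the query carries enough Gaussian noise.

The proof uses the query noise to reshuffle the nearest neighbours. The idea that stability under reshuffling forces an exponential density of states comes from stochastic stability and competing particle systems [10], though we use no result from that theory.

## II. Deterministic equivalent for general data

All limits are as $d\to\infty$. The kernel is

$$k(x,z)=\exp\big[-\beta d\,\psi(|x-z|/\sqrt d)\big],$$

where $\psi\in C^1(0,\infty)$ is fixed, $\psi'>0$, and $\beta=\beta_d>0$ is arbitrary. This includes Gaussian, Laplace and inverse-power kernels. The test pair $(x,y)$ is independent of $\mathcal D$ and has $|y|\le1$. Its law may differ from $P$.

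Let $\rho_\ell(x)$ be the smallest radius for which the closed ball about $x$ has $P$-mass at least $e^{-\ell}$. Fix $A,r>0$, and let $L=L_d\to\infty$ and $\sigma=\sigma_d\in(0,1]$. We assume:

- **(A1)** $x=x_0+\sigma\xi$, with $\xi\sim\mathcal N(0,I_d)$ independent of $x_0$. Both $|x_0|$ and $|z|$ are at most $A\sqrt d$ with probability tending to one.
- **(A2)** $P(|z-a|\le r\sqrt d)\le e^{-L}$ for every $a\in\mathbb R^d$.
- **(A3)** $(\rho_1(x)-\rho_L(x))/(\sigma L)\to0$ in probability.

Since $\rho_1=O(\sqrt d)$ with high probability, **(A3) is automatic when $\sigma L\gg\sqrt d$.** For $L\asymp d$, it is enough that the norm of the noise diverges, and the training law may be discrete.

Assumption (A2) holds for any $L=O(d)$, with $r$ small, if the training inputs contain independent Gaussian noise of fixed variance $\sigma_0^2$. Indeed, each ball then has mass at most $(er^2/\sigma_0^2)^{d/2}$.

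Finally, suppose each function $z\mapsto|z-a|$ deviates from its median by $t$ with probability at most $Ce^{-t^2/C}$. This holds for images of a standard Gaussian under maps with bounded Lipschitz constant. Then $\rho_1-\rho_L=O(\sqrt L)$, so (A3) holds whenever $\sigma^2L\to\infty$.

To describe the fluctuations, let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. For $0<\gamma<1$, let $v_i\propto\Gamma_i^{-1/(1-\gamma)}$ with $\sum_iv_i=1$. These Poisson–Dirichlet weights satisfy $\mathbb E\sum_i v_i^2=\gamma$ [11]. Let $\mathcal Q(\gamma,\nu)$ be the law of $\sum_iv_iY_i$, where the $Y_i\sim\nu$ are independent of each other and of the weights. Set $\mathcal Q(1,\nu)=\nu$ and $\mathcal Q(0,\nu)=\delta_{\bar\nu}$.

The law $\mathcal Q(\gamma,\nu)$ has mean $\bar\nu$ and variance $\gamma\operatorname{Var}(\nu)$. It is jointly continuous in $(\gamma,\nu)$ for the Wasserstein distance $\mathcal W_1$. At $\gamma=0$ this follows from the variance, and elsewhere from the almost sure $\ell^1$-continuity of the weights.

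Unless stated otherwise, $n=\lfloor e^\ell\rfloor$, where $\ell$ is uniform on $[1,L]$ and independent of the data. Convergence in probability therefore allows exceptional sample sizes that fill a vanishing fraction of $[1,L]$.

**Theorem 1.** *Under (A1)–(A3), the following quantities tend to zero in probability.*

1. *The $\mathcal W_1$ distance between $\mathcal Q(\gamma_x,\nu_x)$ and the law of $\hat f_{\mathcal D}(x)$ given $(x,\ell)$.*
2. *The difference $\mathbb E_{x,y}(y-\hat f_{\mathcal D}(x))^2-\mathbb E_{x,y}R(x,y)$.*
3. *If $(x,y)\sim P$ and $k_0=k(x,x)=e^{-\beta d\psi(0+)}$ is finite, the difference*
$$\mathbb E_{\mathcal D}\frac1n\sum_\mu\big(y_\mu-\hat f_{\mathcal D}(z_\mu)\big)^2-\mathbb E_{x,y}\big[\mathbf 1\{\kappa_x>k_0\}R(x,y)\big].$$

The laws and the bandwidth may change arbitrarily with $d$, so the convergence is uniform over targets, label noise and bandwidths. Part 2 concerns the realized training set, with no average over $\mathcal D$.

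## III. Edge analysis of the density of states

We first describe the training law near the distance at which the nearest neighbours lie. Let $w(z,y)\in[0,1]$ be measurable, possibly depending on $d$. Define

$$t(z)=\frac{|x-z|^2-\rho_\ell^2}{\rho_{\ell-1}^2-\rho_\ell^2},\qquad N^w(t)=e^\ell\int w\,\mathbf 1\{t(z)\le t\}\,dP,\qquad N=N^1.$$

Let $t_j$ be the value of $t(z)$ at distance $\rho_{\ell-j}$, so that $t_0=0$ and $t_1=1$.

**Theorem 2.** *Under (A1)–(A3), for each $j\in\mathbb Z$ and $t\in\mathbb R$,*

$$t_j\to j,\qquad N(t)\to e^t,\qquad N^w(t)-e^tN^w(0)\to0\qquad\text{in probability.}$$

Thus, given the query, the labels of the first few neighbours are asymptotically i.i.d. and independent of their distances. In fixed dimension this happens because the neighbours converge to the query [12]. Here they stay at distance of order $\sqrt d$.

### A. Reduction to a Gaussian field

Put $R_0=(3A+4)\sqrt d$ and $r_0=r/(3A+4)$. For $|z|\le R_0$, define

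$$H(z)=\frac{|x-z|^2-|x|^2}{2\sigma R_0}=h(z)+\langle\xi,\phi(z)\rangle,\qquad\phi(z)=-z/R_0,$$

where $h$ depends on $x_0$ but not on $\xi$. Set $H=+\infty$ for $|z|>R_0$; these points play no further role. On the remaining points $|\phi|\le1$, and each set $\{|\phi-a|\le r_0\}$ has mass at most $e^{-L}$. Let

$$u_\ell=\inf\{t:P(H\le t)\ge e^{-\ell}\},\qquad\Delta_\ell=u_{\ell-1}-u_\ell,\qquad\bar\Delta_\ell=\min(\Delta_\ell,1).$$

With probability tending to one, $|x|\le(A+2)\sqrt d$. Then $\rho_1\le(2A+2)\sqrt d$, so the truncation changes nothing within distance $\rho_1$ of $x$. Assumption (A3) now gives

$$(u_1-u_L)/L\to0\quad\text{in probability.} \tag{3}$$

In Subsections A–C, $\ell$ is deterministic and we condition on $x_0$. All bounds are uniform in $x_0$.

The size of $\Delta_\ell$ is unknown, so we treat all scales together. For $s\in\{1,\frac12,\frac14,\dots\}$, define the events

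$$G_s=\{s\le\bar\Delta_\ell<2s\},\qquad G_s^+=\{s/2<\bar\Delta_\ell<4s\}.$$

Each $\xi$ lies in at most three of the $G_s^+$. Both $H(z)$ and $u_\ell$ are 1-Lipschitz in $\xi$, which gives the following stability property.

**(S)** *If $G_s$ and $H(z)\le u_\ell$ hold at $\xi$, then $G_s^+$ and $H(z)<u_{\ell-1}$ hold at every $\xi'$ with $|\xi'-\xi|\le s/8$.*

We will combine (S) with the deterministic bound $P(H<u_{\ell-1})\le e^{1-\ell}$.

### B. Spacings cannot collapse

The first lemma is in the spirit of Wegner's estimate [13].

**Lemma 3.** *There is $C=C(r_0)$ such that, for $2\le\ell\le L-2$ and $\epsilon>0$,*

$$\mathbb P(\Delta_{\ell+1}\le\epsilon\bar\Delta_\ell)\le C\epsilon.$$

*Also $\mathbb P(\Delta_\ell\le\epsilon)\le Ce^{2\ell}\epsilon$ for $2\le\ell\le L-1$.*

*Proof.* Call a pair $(z,z')$ *far* if $|\phi(z)-\phi(z')|>r_0$. For a far pair,

$$\mathbb P(|H(z)-H(z')|\le\epsilon)\le\epsilon/r_0. \tag{4}$$

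For $1\le\ell\le L-2$, the layer $\{u_{\ell+1}\le H\le u_\ell\}$ has mass at least $e^{-\ell}/2$, while each $r_0$-ball has mass at most $e^{-\ell}/4$. The far pairs in this layer therefore have $P\otimes P$-mass at least $e^{-2\ell}/8$. Their energies differ by at most $\Delta_{\ell+1}$. Integrating (4) proves the second claim. In particular, the spacings are almost surely positive.

For the first claim, we may assume $\epsilon\le r_0/4$. Fix $s$ and a far pair, and let

$$D=\{\xi\in G_s:\ H(z),H(z')\le u_\ell,\ |H(z)-H(z')|\le2\epsilon s\}.$$

This set lies in a slab of width at most $4\epsilon s/r_0\le1$. Translate it along the normal, in the direction from the middle of the slab towards the origin, by the distances $5i\epsilon s/r_0$ for integers $0\le i\le r_0/(40\epsilon)$.

The translates are disjoint, and each shift is at most $s/8$. Each shift multiplies the Gaussian density by at least $e^{-1/16-1/128}>1/2$. By (S),

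$$\mathbb P(D)\le\frac{80\epsilon}{r_0}\,\mathbb P\big(G_s^+,\ H(z)<u_{\ell-1},\ H(z')<u_{\ell-1}\big).$$

Integrating over far pairs and summing over $s$ gives

$$\tfrac18e^{-2\ell}\,\mathbb P(\Delta_{\ell+1}\le\epsilon\bar\Delta_\ell)\le\frac{240\epsilon}{r_0}\,e^{2-2\ell}.\qquad\square$$

### C. Every part of the density of states is log-convex

We need a variant of the Sudakov and Diaconis–Freedman argument on random projections [14].

**Lemma 4.** *Let $\mu$ have total mass at most $M$, with $|\phi|\le1$ and $\mu(|\phi-a|\le r_0)\le\eta$ for all $a$. Let $\tilde H=\tilde h+\langle\zeta,\phi\rangle$, with $\tilde h$ real-valued and $\zeta$ standard Gaussian. There is a random finite measure whose convolution with $\mathcal N(0,r_0^2/4)$ has a distribution function $F$ satisfying*

$$\mathbb E\sup_t|\mu(\tilde H\le t)-F(t)|\le\varepsilon(\eta,M,r_0),$$

*where $\varepsilon\to0$ as $\eta\to0$ with $M,r_0$ fixed.*

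*Proof.* Let $V$ be spanned by the eigenvectors of $\int\phi\phi^\top d\mu$ with eigenvalue above $\lambda$. Then $\dim V\le M/\lambda$. Write $\phi_\perp$ for the component orthogonal to $V$.

An $r_0/2$-net of the unit ball of $V$ shows that $\{|\phi_\perp|<r_0/2\}$ has mass at most $(1+4/r_0)^{M/\lambda}\eta$. Remove this set to obtain $\mu'$, and put

$$F(t)=\mathbb E[\mu'(\tilde H\le t)\mid\zeta_V].$$

This is a mixture of Gaussian distribution functions with variances at least $r_0^2/4$, so it has the required form.

Indicators of half-lines for two jointly Gaussian variables with correlation $c$ have covariance at most $\arcsin|c|/(2\pi)\le|c|/4$. Hence

$$\operatorname{Var}\big(\mu'(\tilde H\le t)\mid\zeta_V\big)\le r_0^{-2}\iint|\langle\phi_\perp,\phi_\perp'\rangle|\,d\mu\,d\mu\le r_0^{-2}M\sqrt{\lambda M}.$$

Apply this at the points that divide the mass of $F$ into $q$ equal parts, and use monotonicity between them. The expected supremum is at most

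$$M/q+\big(q\,r_0^{-2}M\sqrt{\lambda M}\big)^{1/2}+(1+4/r_0)^{M/\lambda}\eta.$$

Choose $q$ large, then $\lambda$ small, then $\eta$ small. $\square$

Lemma 4 does not apply directly to $e^\ell P$, whose mass diverges. We therefore show that, under a suitable resampling of the noise, the neighbours come mostly from a fixed set of bounded $e^\ell P$-mass. The tool is the Gaussian isoperimetric inequality [15]: the $c$-neighbourhood of a set of standard Gaussian measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+c)$, where $\Phi$ is the normal distribution function.

**Lemma 5.** *Let $\ell\ge2$ and $L-\ell\to\infty$. Put $F^w(t)=e^\ell\int w\,\mathbf 1\{H\le t\}\,dP$. For all $B,\epsilon>0$ there is $K\geq 1$ such that, with probability tending to one, either $\Delta_\ell>1/K$ or*

$$F^w(t)^2\le F^w(t-v)F^w(t+v)+\epsilon\quad\text{whenever }0\le v\le B\Delta_\ell,\ \ t+v\le u_\ell. \tag{5}$$

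*Proof.* Fix $K$ and a dyadic $s\le1/K$. Write $\xi=\xi_0+Ks\zeta$ with independent Gaussian terms and $\zeta$ standard. Conditionally on $\xi_0$, set

$$a=\mathbb P_\zeta(G_s^+),\quad p(z)=\mathbb P_\zeta(G_s,\ H(z)\le u_\ell),\quad p^+(z)=\mathbb P_\zeta(G_s^+,\ H(z)<u_{\ell-1}).$$

Then $p\le p^+\le a$ and $e^\ell\int p^+dP\le ea$. By (S) and isoperimetry,

$$p^+\ge\Phi\big(\Phi^{-1}(p)+1/(8K)\big).$$

For $c>0$, $\Phi(t+c)/\Phi(t)\to\infty$ as $t\to-\infty$. So for each $\theta>0$ there is $\delta=\delta(\theta,K)>0$ such that $p\le\theta p^+$ wherever $p\le\delta$. The set $\Omega_0=\{p>\delta\}$ does not depend on $\zeta$, and

$$e^\ell P(\Omega_0)\le e/\delta,\qquad\mathbb E_\zeta\big[\mathbf 1_{G_s}\,e^\ell P(\Omega_0^c\cap\{H\le u_\ell\})\big]\le e\theta a.$$

Apply Lemma 4 to $d\mu=e^\ell w\mathbf 1_{\Omega_0}dP$ and $\tilde H=H/(Ks)$, with $\eta=e^{\ell-L}$. Its error is $o(1)$ uniformly in $s$ and $\xi_0$. The error is in fact $o(1)\,a$: either $a>\delta$, or $\Omega_0$ is empty and we take $F=0$.

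After rescaling, we obtain the distribution function $F$ of a measure convolved with a Gaussian of standard deviation $\varsigma=Ksr_0/2$, such that

$$\mathbb E_\zeta\Big[\mathbf 1_{G_s}\sup_{t\le u_\ell}|F^w(t)-F(t)|\Big]\le(e\theta+o(1))\,a. \tag{6}$$

The function $e^{t^2/(2\varsigma^2)}F(t)$ is a Laplace transform of a positive measure, and so is log-convex. On $G_s\cap\{\Delta_\ell\le1/K\}$ we have $v\le2Bs$, whence

$$F(t)^2\le e^{16B^2/(Kr_0)^2}F(t-v)F(t+v).$$

Also $F^w\le e$ on $(-\infty,u_\ell]$, since $\Delta_\ell>0$. Thus there are $K$ and $\epsilon'>0$, depending only on $B,\epsilon,r_0$, such that (5) holds when the supremum in (6) is at most $\epsilon'$.

Apply Markov's inequality to (6), average over $\xi_0$, and sum over $s$. The failure probability is at most $3(e\theta+o(1))/\epsilon'$. Since $\theta$ is arbitrary, it tends to zero. $\square$

### D. Proof of Theorem 2

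Let $\ell$ be uniform on $[2,L-2]$. This restriction, like any fixed shift of $\ell$, changes its law by $o(1)$ in total variation. Since $\int_2^L\Delta_\ell\,d\ell\le u_1-u_L$, (3) gives $\Delta_\ell\to0$ in probability.

Put $X=\log(\bar\Delta_{\ell+1}/\bar\Delta_\ell)$. By Lemma 3, its negative part $X_-$ has a uniformly exponential tail. Telescoping and the second bound of that lemma give

$$\mathbb EX_+-\mathbb EX_-\le\frac1{L-4}\int_2^3\mathbb E\log(1/\bar\Delta_\ell)\,d\ell=O(1/L). \tag{7}$$

Hence $X$ is tight. It follows that each ratio $\Delta_{\ell+j}/\Delta_\ell$ is tight in $(0,\infty)$.

Take a subsequential joint limit in law of $(t_j)_{j\in\mathbb Z}$ and $(N(t),N^w(t))_{t\in\mathbb Q}$, allowing the latter to be infinite. The limiting $t_j$ are finite and strictly increasing.

By Lemma 5 at $\ell-j$, for every $j$, the limiting $N$ and $N^w$ are finite and midpoint log-convex on the rationals below $\sup_jt_j$. They are also monotone. Each is therefore identically zero there, or extends to a positive continuous log-convex function. The definition of quantiles and continuity give $N(t_j)=e^j$.

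Convexity of $\log N$ now implies $t_0-t_{-1}\ge t_1-t_0$, so the limit of $X$ is nonnegative. Uniform integrability gives $\mathbb EX_-\to0$, and then (7) gives $\mathbb EX_+\to0$. The same holds at every fixed shift of $\ell$, so the limiting $t_j$ equal $j$.

The convex function $\log N(t)$ equals $t$ at every integer, and hence everywhere. Finally, $e^{-t}N^w(t)$ is convex and bounded on $\mathbb R$, so it is constant. Monotonicity extends the convergence from rational to real $t$. $\square$

## IV. Pointwise prediction

We now prove Theorem 1(1). The argument uses only $n/e^\ell\to1$, so it also applies to a sample of size $n-1$.

View the kernel as a function $k(t)$ of $t(z)$, normalized by $k(0)=1$, and put $b=-\log k(1)$. The normalization rescales $\kappa_x$ and leaves $\hat f_{\mathcal D}$, $\gamma_x$ and $\nu_x$ unchanged. With high probability, $\rho_\ell/\sqrt d\in[r,2A+2]$ and $\rho_{\ell-1}^2-\rho_\ell^2=o(d)$. The mean value theorem then gives, uniformly on compact sets,

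$$\log k(t')-\log k(t)=b\,(t-t')(1+o(1)). \tag{8}$$

The weight beyond the edge is measured by $J_\ell=\int_{t>0}k\,dN$. At shifted levels,

$$J_{\ell+j}=\frac{e^j}{k(t_{-j})}\int_{t>t_{-j}}k\,dN.$$

It suffices to prove the claim along a further subsequence of any subsequence. By compactness and Skorokhod's representation, we may couple the pairs $(x,\ell)$ so that, almost surely:

- (8) holds, $t_j\to j$, and $b$ and each $J_{\ell+j}$ converge in $[0,\infty]$;
- for every $T$, the image of $nP$ under $(t(z),y)$, restricted to $t\le T$, converges weakly to $e^tdt\otimes\nu$ for a probability measure $\nu$.

The second statement is Theorem 2 for a countable dense family of continuous functions of the label. Write $b_\infty$ and $J^{(j)}$ for the limits.

We first show that the edge and the distant bulk cannot both carry weight. Put $J_*=\int_0^\infty e^{(1-b_\infty)t}dt$, which is infinite for $b_\infty\le1$ and zero for $b_\infty=\infty$. Restricting the integrals to compact sets gives $J^{(j)}\ge J_*$. Splitting the integral for $J_{\ell+j+1}$ at $t_{-j}$ gives

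$$J^{(j+1)}-J_*=e^{1-b_\infty}\,(J^{(j)}-J_*)\qquad(1<b_\infty<\infty).$$

When $b_\infty=\infty$, the same splitting shows that $J^{(j)}<\infty$ implies $J^{(j+1)}=0$.

In every case $J^{(j+1)}\le J^{(j)}$, with equality only when $J^{(j)}\in\{J_*,\infty\}$. All the $J^{(j)}$ have the same law, because $\ell$ is uniform. They are therefore almost surely equal, which leaves three cases. In each we condition on the sequence $(x,\ell)$.

**Uncondensed case: every $J^{(j)}=\infty$.** Let $j\to\infty$ slowly enough that $N(t_{-j})\to0$ and $e^{-j}J_{\ell+j}\to\infty$. Put $Z=n\int_{t>t_{-j}}k\,dP$. With probability tending to one, no sample has $t\le t_{-j}$. On the remaining region, $k/Z\to0$ uniformly.

The restricted numerator and denominator of NW have variance $o(Z^2)$, so

$$\hat f_{\mathcal D}(x)-\frac nZ\int_{t>t_{-j}}ky\,dP\to0\quad\text{in probability.}$$

For fixed $c>0$, we have $n\int k/(k+cZ)\,dP\to1/c$. Hence $\kappa_x/Z\to1$. It follows that $\gamma_x\to0$ and $\hat f_{\mathcal D}(x)-\bar\nu_x\to0$.

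**Condensed case: $1<b_\infty<\infty$ and $J^{(0)}=J_*$.** For $T>0$,

$$\int_{t>T}k\,dN\to\frac{e^{(1-b_\infty)T}}{b_\infty-1},$$

which is small for large $T$. The labelled samples with $t\le T$ converge to a Poisson process of intensity $e^tdt\otimes\nu$. Its points are $(\log\Gamma_i,Y_i)$, with kernel values $\Gamma_i^{-b_\infty}$. Letting $T\to\infty$ shows that $\hat f_{\mathcal D}(x)$ converges in law to $\mathcal Q(1-1/b_\infty,\nu)$.

For continuous $w(y)$, the same tail bound gives, locally uniformly in $\kappa>0$,

$$n\int\frac{kw}{k+\kappa}\,dP\to I(\kappa)\int w\,d\nu,\qquad I(\kappa)=\int_0^\infty\frac{ds}{1+\kappa s^{b_\infty}}=I(1)\,\kappa^{-1/b_\infty}.$$

So $\kappa_x$ tends to the solution $\kappa$ of $I(\kappa)=1$, and $\nu_x\to\nu$. Likewise,

$$\gamma_x\to\int_0^\infty\frac{ds}{(1+\kappa s^{b_\infty})^2}=I(\kappa)+\kappa I'(\kappa)=1-\frac1{b_\infty}.$$

**Nearest-neighbour case: $b_\infty=\infty$ and every $J^{(j)}=0$.** Fix $a\in\mathbb R$, $\epsilon>0$ and an integer $j>a+\epsilon$. By (8),

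$$\int_{t>a+\epsilon}k\,dN\le k(a+\epsilon)N(t_j)+e^jk(t_j)J_{\ell-j}=o(k(a)). \tag{9}$$

The first two points of the limiting Poisson process are distinct. Applying (9) and Markov's inequality on a fine finite grid of values of $a$ shows that the nearest sample carries weight $1-o(1)$. Thus $\hat f_{\mathcal D}(x)$ converges in law to $\nu$.

By (8) and (9), $k/(k+k(a))-\mathbf 1\{t\le a\}\to0$ in $L^1(dN)$. Hence $k(\epsilon)\le\kappa_x\le k(-\epsilon)$ eventually, for every $\epsilon>0$. Therefore $k/(k+\kappa_x)-\mathbf 1\{t\le0\}\to0$ in $L^1(dN)$, which gives $\gamma_x\to1$ and $\nu_x\to\nu$.

In all three cases, continuity of $\mathcal Q$ completes the proof. $\square$

## V. Mean-squared generalization error

Let $E_g=\mathbb E_{x,y}(y-\hat f_{\mathcal D}(x))^2$. The loss is 4-Lipschitz in the prediction, so part 1 gives $\mathbb E_{\mathcal D}E_g-\mathbb E_{x,y}R\to0$. To prove part 2, it remains to show that $E_g$ concentrates.

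Let $W_\mu(x)$ be the normalized kernel weights. Removing sample $\mu$ changes the prediction by at most $2W_\mu(x)$. The Efron–Stein inequality gives

$$\operatorname{Var}_{\mathcal D}E_g\le\sum_\mu\mathbb E_{\mathcal D}\big(E_g(\mathcal D)-E_g(\mathcal D\setminus\mu)\big)^2\le64\,\mathbb E_{\mathcal D,x,x'}\sum_\mu W_\mu(x)W_\mu(x'),$$

where $x'$ is an independent query.

Fix $j\geq1$, and let $B_x$ be the ball of radius $\rho_{\ell-j}(x)$ about $x$. With probability $1-O(e^{-j})$ it contains at least $e^j/2$ samples. The kernel decreases with distance, so every sample outside it then has weight at most $2e^{-j}$. The same holds for $x'$. Unless a sample lies in $B_x\cap B_{x'}$, the last sum is at most $4e^{-j}$. It therefore suffices to show that $e^\ell P(B_x\cap B_{x'})\to0$ in probability for each $j$.

Condition on $(x',x_0,\ell)$, and let $m$ be the restriction of $e^\ell P$ to $B_{x'}$. With probability tending to one, its mass is at most $e^{j+1}$. Separating far pairs from the others and using (4), we get

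$$\mathbb E_\xi\sup_t m(|H-t|\le\epsilon)^2\le2e^{2j+2}\epsilon/r_0+e^{j+1+\ell-L}.$$

For fixed $i\ge 1$, the interval $[u_{\ell+i},u_{\ell-j}]$ has length tending to zero in probability. The points with $H$ in this interval thus have vanishing $m$-mass. The points with $H<u_{\ell+i}$ have $m$-mass at most $e^{-i}$. Hence $m(B_x)\to0$ in probability. $\square$

## VI. Training error

For part 3, treat $(x,y)=(z_1,y_1)$ as a test pair for the other samples. With the unnormalized kernel and $Z=\sum_{\mu\ge2}k(x,z_\mu)$,

$$y-\hat f_{\mathcal D}(x)=\frac Z{Z+k_0}\big(y-\hat f_{\mathcal D\setminus1}(x)\big).$$

Let $\Lambda=n\int k/(k+k_0)\,dP$. By (1), $\Lambda>1$ exactly when $\kappa_x>k_0$. For fixed $x$, $\Lambda$ is proportional to $n$, so $|\log\Lambda|\to\infty$ in probability.

The sum $Y=\sum_{\mu\ge2}k(x,z_\mu)/(k(x,z_\mu)+k_0)$ has conditional mean $(1-1/n)\Lambda$ and variance at most $\Lambda$. It also satisfies

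$$\frac Z{Z+k_0}\le Y\le\frac Z{k_0}.$$

Use Markov's inequality when $\Lambda$ is small and Chebyshev's when it is large. This gives $Z/(Z+k_0)-\mathbf 1\{\kappa_x>k_0\}\to0$ in probability. Part 1, with $n-1$ samples, finishes the proof. $\square$

A typical training point is therefore either interpolated or predicted as though it were new. This extends the retrieval transition described for spherical data in [4, 16].

## VII. Log-concave and anisotropic data

For log-concave data, the average over $\ell$ can be removed. We use Prékopa's theorem that marginals of log-concave functions are log-concave [17].

**Proposition 6.** *Assume (A1)–(A3), a log-concave training input law, and $k=e^{-\beta|x-z|^2/2}$. Then Theorem 2 and parts 1 and 2 of Theorem 1 hold for every deterministic sequence with $\ell/L\to c\in(0,1)$.*

*Proof.* The function $u\mapsto P(|x-z|^2\le u)$ is continuous and log-concave, so $\rho_\ell^2$ is convex in $\ell$. With probability tending to one, it follows that $\Delta_\ell\le(u_1-u_L)/(\ell-1)$ and $X\le0$. Thus $\Delta_\ell\to0$, and Lemma 3 makes $X$ tight. These facts hold at every fixed shift and replace (7) in Section III D.

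In Section IV we now have $k(t)=e^{-bt}$, so

$$J_\ell=\int_0^\infty be^{-bt}(N(t)-1)\,dt.$$

Log-concavity gives $N(t)\le e^t$ for $t\ge1$. Hence $J_\ell\to J_*$, and likewise at each shift. The other steps do not average over $\ell$. $\square$

For Gaussian data, we can solve (1). Let $x,z\sim\mathcal N(0,\Sigma)$, with eigenvalues $\lambda_i$ in a fixed compact subset of $(0,\infty)$. Let the label of $z$ be $g(U^\top z)$. Here $U$ has a fixed number of orthonormal columns, and $g$ is a fixed uniformly continuous function into $[-1,1]$. Take the Gaussian kernel with fixed $\beta$, and $n=\lfloor e^{\alpha d}\rfloor$ with fixed $\alpha>0$. Define $\beta_c$ by $\mathcal I(\beta_c)=\log n$, where

$$\mathcal I(\tau)=\frac12\sum_i\Big[\log(1+\tau\lambda_i)-\frac{\tau\lambda_i}{(1+\tau\lambda_i)^2}\Big].$$

This function increases strictly from $0$ to $\infty$, and $\beta_c\asymp1$.

**Corollary 7.** *In this setting, suppose $|\beta-\beta_c|$ stays bounded away from zero. Put $\tau=\min(\beta,\beta_c)$ and $S=\Sigma(\Sigma+\tau^{-1}I)^{-1}$. Let $x^*=Sx+(S/\tau)^{1/2}\zeta$, with $\zeta$ an independent standard Gaussian. Then*

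$$E_g=\mathbb E_x\Big[\big(g(U^\top x)-\mathbb E_\zeta g(U^\top x^*)\big)^2+\Big(1-\frac{\beta_c}\beta\Big)_+\operatorname{Var}_\zeta g(U^\top x^*)\Big]+o_{\mathbb P}(1).$$

*Proof.* Proposition 6 applies with $L=2\alpha d$ and a fixed $\sigma$. Let $\mathcal E=|x-z|^2/2$. Given $x$, the tilted input law $dP_\tau\propto e^{-\tau\mathcal E}dP$ is the law of $x^*$. Write $\bar{\mathcal E}$ and $v^2\asymp d$ for the mean and variance of $\mathcal E$ under it. The formula for Gaussian relative entropy gives

$$\log\frac{dP_\tau}{dP}=D-\tau(\mathcal E-\bar{\mathcal E}),\qquad D=\mathrm{KL}(P_\tau\|P)=\mathcal I(\tau)+O_{\mathbb P}(\sqrt d).$$

If $\beta<\beta_c$, then $k/(n\int k\,dP)\to0$ in $P_\tau$-probability. This is the usual entropy criterion for importance sampling [18]. It implies that $\kappa_x\sim n\int k\,dP$, that $\gamma_x\to0$, and that the input law under $\pi_x$ approaches $P_\tau$ in total variation.

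Now let $\beta>\beta_c$. Under $P_\tau$,

$$\mathcal E-\bar{\mathcal E}=\langle a,\zeta\rangle+\frac{\zeta^\top S\zeta-\operatorname{tr}S}{2\tau},\qquad a=(S/\tau)^{1/2}(S-I)x.$$

In the quadratic term, project $\zeta$ off $a$ and the columns of $S^{1/2}U$. This changes the term by $O_{\mathbb P}(1)$. What remains is asymptotically normal on the scale $\sqrt d$, and independent of $\langle a,\zeta\rangle$ and $U^\top x^*$. The covariance of these last two is $\tau^{-1}U^\top S(S-I)x=O_{\mathbb P}(1)$.

Pass to subsequences, coupled as in Section IV. For each open box $B$, and for the whole space, we obtain

$$P_\tau\big(U^\top(z-Sx)\in B,\ \mathcal E\le\bar{\mathcal E}+vt\big)\to c_B\Phi(t),$$

where $c_B$ is the limiting probability of the first event. The left side is log-concave in $t$, so its one-sided derivatives also converge locally uniformly. Undoing the tilt gives, locally uniformly in $t$,

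$$nP\big(U^\top(z-Sx)\in B,\ \mathcal E\le\bar{\mathcal E}+vt\big)=(1+o(1))\frac{c_B\Phi'(t)}{\tau v}\,ne^{-D+\tau vt}.$$

Since $\log n-D=O_{\mathbb P}(v)$, the edge occurs at bounded $t$. Its label law is therefore asymptotically that of $g(U^\top x^*)$. The mass grows by a factor $e$ when $\mathcal E$ grows by $1/\beta_c+o(1)$, so $b=\beta/\beta_c+o(1)$. The condensed case of Section IV gives the result. $\square$

Thus NW shrinks the query by a ridge filter, and finite data prevent the effective ridge $1/\tau$ from falling below $1/\beta_c$. This is an anisotropic counterpart of the rescaling found in [4].

## VIII. Sharpness of the threshold

**Proposition 8.** *Suppose $L\to\infty$, $L=O(d)$ and $\sigma L=O(\sqrt d)$. There are training and test laws satisfying (A1) and (A2) for suitable $A,r$, and Gaussian kernels, for which Theorem 1(2) fails.*

*Proof.* Fix a large $T$ and put $q=\lceil L/T\rceil$. Choose $j\in\{0,\dots,q\}$ with probability $p_j\propto e^{-jT}$. Draw $z$ uniformly from the shell $|z|^2=d(2-j/q)$, and give it label $(-1)^j$. Take $x=\sigma\xi$ with test label $1$. Assumption (A1) holds, and the standard bound on spherical caps gives (A2) for small $r$.

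Successive shells differ in $|z|^2/2$ by $\Delta=d/(2q)\ge cT\sigma\sqrt d$, with $c$ independent of $T$. When $|\xi|\le2\sqrt d$, concentration on each shell gives

$$P\big(|\langle x,z\rangle|>i\Delta/4\mid j\big)\le2e^{-c'i^2T^2}.$$

These tails dominate the ratios $e^{iT}$ between shell masses.

Suppose $\lambda=np_j\in[1,2]$ for some $j\ge2$. Up to $nP$-mass $o_T(1)$, ordering the inputs by distance from $x$ lists shell $j$ first, then shell $j-1$, then the rest. The nearest sample therefore has label $(-1)^{j-1}$ with probability $e^{-\lambda}+o_T(1)$. Within the ball of mass $1/n$, that label has probability $o_T(1)$.

As $\beta\to\infty$ at fixed $d$, NW becomes the nearest-neighbour rule, $\gamma_x\to1$, and $\nu_x$ becomes the label law in that ball. Choose $\beta_d$ large enough that these limits are accurate to $o(1)$ in mean. Each of the two errors is then, up to $o(1)$, four times the corresponding probability of label $-1$. They differ by at least $4e^{-2}-o_T(1)-o(1)$.

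The values of $\ell$ considered fill a fraction $(\log2)/T+o(1)$ of $[1,L]$. For $T$ large and fixed, this contradicts Theorem 1(2). $\square$

## IX. Conclusions

Under (A1)–(A3), and for most sample sizes on a logarithmic scale, NW smoothing is described by the scalar equation (1). For arbitrary data with fixed query noise, this description sets in at $\log n\gg\sqrt d$, far below the exponential regime in which the REM analogy was proposed.

The formula also addresses the question in [4] of why direct smoothing performs so much worse than an inverse model. Both use the filter $\lambda\mapsto\lambda/(\lambda+\kappa)$. Kernel regression applies it to eigenvalues and distributes $n$ degrees of freedom among the modes. NW applies it to kernel values and obtains a reweighting $\pi_x\le nP$, so that $\mathrm{KL}(\pi_x\|P)\le\log n$.

Our errors are additive and come without rates. We have not treated unbounded labels or noiseless queries on a singular set, which includes the exact spherical model of [4]. We have removed the exceptional sample sizes only for log-concave data with a Gaussian kernel.
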